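# Spectral Decay of Graphons Under Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue decay of a graphon does not depend on how its latent space is parametrized. We ask whether it depends on the scale on which connection probabilities are written. If a bounded kernel $K$ has spectral decay at rate $\alpha$, how much of it survives in $f(K)$? For $\alpha\ge1$, a polynomial of degree $d$ gives the sharp rate $\frac12+\frac1d(\alpha-\frac12)$. This follows from a Schatten norm inequality for entrywise powers, which holds for all degrees exactly when $\alpha\ge1$. Every non-polynomial link can destroy all decay rates above $1/2$. We determine the worst-case spectral tails for the logistic link, the probit link and Hölder classes of links. A known increasing link with positive derivative leaves the minimax rate of probability matrix estimation unchanged. Under the logistic link, however, the worst-case risk of singular value thresholding is $\exp(-\Theta(\sqrt{\log n}))$.

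## 1 Introduction

Network data record which pairs of units interact. A standard model for such data starts from a graphon, a symmetric function $W:[0,1]^2\to[0,1]$. One draws independent uniform variables $\xi_1,\dots,\xi_n$, sets
$$M_{uv}=W(\xi_u,\xi_v)\mathbf 1(u\ne v),$$
and observes an adjacency matrix $A$ whose entries above the diagonal are conditionally independent Bernoulli$(M_{uv})$ variables.

Chen and Lei (2024) measure the regularity of $W$ by the decay $|\omega_N|\lesssim N^{-\alpha}$ of its eigenvalues. They show that universal singular value thresholding (USVT) estimates $M$ at the rate $n^{-(2\alpha-1)/(2\alpha)}$, which is minimax up to a logarithm when $\alpha>1$. They also stress that spectral decay survives any measure-preserving change of the latent variable, whereas smoothness does not.

A graphon has a range as well as a domain. Network models are often specified as $W=f(K)$, where the structure is imposed on a kernel $K$ and $f$ is a link function. A smooth link preserves smoothness. This paper asks whether it preserves spectral decay.

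**Previous Work.** USVT is due to Chatterjee (2015). Xu (2018) bounded its error by spectral tails. Both papers treat latent space models through smoothness in a fixed latent dimension, which eigenvalue decay does not supply. Convex estimators that use a known link were studied by Davenport et al. (2014) and Ma, Ma and Yuan (2020).

An entrywise polynomial of degree $d$ takes a matrix of rank $k$ to one of rank at most $\binom{k+d}{d}$; see Alon (2009). Spectra of entrywise functions are also understood for random inner-product matrices (Dubova et al., 2023). The classical analogue of our question asks which functions preserve absolute convergence of Fourier series. There the answer is the analytic functions (Helson et al., 1959). We know of no earlier sharp result for bounded kernels under an assumption on the eigenvalues alone.

Our proofs borrow two ideas. We use Schur multipliers of Schatten classes with exponent below one, as studied by Aleksandrov and Peller (2002). Our main examples are block compositions with a Hadamard matrix, a device from communication complexity (Shi and Zhu, 2009; see also Sherstov, 2011).

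**Contributions.** Let $\alpha\ge1$ and $\theta=\alpha-\frac12$. Consider kernels with $|K|\le1$ and $\sum_i|\omega_i|^{1/\alpha}\le1$. The worst-case $L_2$ error in approximating $f(K)$ by a kernel of rank $N$ is as follows.

| Link $f$ | Worst-case error at rank $N$ |
|---|---|
| polynomial of degree $d\ge1$ | $\asymp N^{-\theta/d}$ |
| probit | $\exp\big(-(1+o(1))\sqrt{\theta\log N\log\log N}\big)$ |
| logistic | $\exp\big(-\Theta(\sqrt{\log N})\big)$ |
| worst link of Hölder smoothness $s$ | $\asymp(\log N)^{-s-(\alpha-1)\min(s,1)}$ |

Polynomials are the only links that always preserve some decay rate above $1/2$, and affine links are the only ones that preserve the rate itself. Analyticity is not enough, in contrast with Fourier series.

The loss has a statistical cost. Take $\alpha=2$ and a known link with positive derivative. The minimax rate is $n^{-3/4}$. The worst-case rate of USVT is $n^{-1/2}$ for a cubic link, and slower than every power of $n$ for the logistic link.

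**Organization.** Section 2 defines the classes. Section 3 states the results, and Section 4 proves those on spectra. Appendix A proves the lemmas, Appendix B treats estimation, and Appendix C lists the standard facts we use.

**Notation.** A kernel is a real symmetric function in $L_2([0,1]^2)$, identified with its integral operator. Its eigenvalues satisfy $|\omega_1|\ge|\omega_2|\ge\cdots$, with orthonormal eigenfunctions $\varphi_i$. Products, powers and functions of kernels are always **pointwise**. We write $\|\cdot\|_{S_p}$ for the $\ell_p$ quasi-norm of the singular values, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms of a matrix. Constants may depend on $\alpha$, on the threshold constant of USVT, and on the link or its smoothness.

## 2 Spectral Properties of Kernels

### 2.1 Decay classes and links

A kernel has *decay rate* $\alpha$ if $|\omega_N|\lesssim N^{-\alpha}$. Every kernel has rate $1/2$, so the informative quantity is $\theta=\alpha-\frac12$.

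**Definition 1.** For $\alpha>1/2$, let
$$\mathcal K(\alpha)=\{K:\ |K|\le1,\ \|K\|_{S_{1/\alpha}}\le1\}.$$
A *link* is a continuous function $f:[-1,1]\to[0,1]$. Let $E_N(X)$ be the $L_2$ distance from $X$ to the functions of rank at most $N$, and put
$$\mathcal E_N(f,\alpha)=\sup_{K\in\mathcal K(\alpha)}E_N(f(K)).$$

Members of $\mathcal K(\alpha)$ have rate $\alpha$. Conversely, a bounded kernel with any larger rate is a multiple of a member. For a kernel, $E_N^2=\sum_{i>N}\omega_i^2\ge N\omega_{2N}^2$. We also use the elementary bounds
$$E_{N+N'}(X+Y)\le E_N(X)+E_{N'}(Y),\qquad E_N(X)\le N^{1/2-1/q}\|X\|_{S_q}\quad(q\le2).\tag{1}$$

**Example 1 (Multilayer networks).** Draw $d$ conditionally independent graphs from $W$ with the same latent variables. Their intersection has graphon $W^d$, and their union has graphon $1-(1-W)^d$.

**Example 2 (Latent space models).** The logistic link is $f(t)=1/(1+e^{-t})$. The probit link is the standard normal distribution function.

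Rank counting suggests that $K^d$ needs rank $k^d$ to reach the accuracy that $K$ reaches at rank $k$. This is not a proof, because spectral truncations of a bounded kernel need not be uniformly bounded. The prediction is in fact false for $\alpha<1$.

### 2.2 Features and the diagonal

If $|K|\le1$, Bessel's inequality gives
$$\sum_i\omega_i^2\varphi_i(x)^2\le1\quad\text{a.e.}\tag{2}$$
Suppose also that $K$ is trace class. Let $\psi(x)=(|\omega_i|^{1/2}\varphi_i(x))_i\in\ell_2$ and $J=\operatorname{diag}(\operatorname{sgn}\omega_i)$. Then
$$K(x,y)=\langle\psi(x),J\psi(y)\rangle,\qquad|\langle\psi(x),J\psi(x)\rangle|\le1\quad\text{a.e.}\tag{3}$$
To see the inequality, let $\nu$ be the law of $\psi(\xi_1)$. The continuous function $|\langle z,Jz'\rangle|$ is at most one $\nu\otimes\nu$-almost everywhere, hence on all of $(\operatorname{supp}\nu)^2$.

For $K\in\mathcal K(\alpha)$ with $\alpha\ge1$, we also have $\sum_{i>N}|\omega_i|\le N^{1-\alpha}$.

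## 3 Main Results

We begin with the inequality for entrywise powers.

**Theorem 1.** *Let $0<p\le1$, let $d\ge1$ be an integer, and let $|K|\le1$. Then*
$$\|K^d\|_{S_q}\le\|K\|_{S_p},\qquad\frac1q=\frac12+\frac1d\Big(\frac1p-\frac12\Big).\tag{4}$$
*If $K$ is positive semidefinite, the inequality holds with $\frac1q=1+\frac1d(\frac1p-1)$. In neither case can $q$ be lowered, even at the price of a constant factor. For each $p\in(1,2)$ there is a $d$ for which (4) fails with every constant factor.*

The next theorem identifies the links that preserve polynomial decay.

**Theorem 2.** *Let $f$ be a link.*

1. *If $f$ is a polynomial of degree $d\ge1$ and $\alpha\ge1$, then*
$$\sup_{K\in\mathcal K(\alpha)}|\omega_N(f(K))|\asymp N^{-1/2-\theta/d},\qquad\mathcal E_N(f,\alpha)\asymp N^{-\theta/d}.$$
2. *If $f$ is a polynomial, $|K|\le1$, and $K$ has some decay rate above $1/2$, then so does $f(K)$.*
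3. *If $f$ is not a polynomial, there is a kernel with $|K|\le1$ that has every decay rate, while $f(K)$ has no decay rate above $1/2$.*

**Remark.** Under the condition $|\omega_N(K)|\lesssim N^{-\alpha}$ of Chen and Lei, with $\alpha>1$, Theorem 1 gives $f(K)$ every rate below $\frac12+\frac\theta d$. Part 1 shows that no larger exponent holds uniformly. The critical exponent is therefore the same for their class.

For other links, the tails vanish more slowly than any power.

**Theorem 3.** *Let $\alpha\ge1$ and $N\to\infty$.*

1. *For the logistic link, $\mathcal E_N(f,\alpha)=\exp(-\Theta(\sqrt{\log N}))$. The upper bound holds for every link analytic in a neighborhood of $[-1,1]$.*
2. *For the probit link, $\mathcal E_N(f,\alpha)=\exp\big(-(1+o(1))\sqrt{\theta\log N\log\log N}\big)$.*
3. *For $s>0$, let $\mathcal H(s)$ be the set of links with $s$-Hölder norm at most one. Then*
$$\sup_{f\in\mathcal H(s)}\mathcal E_N(f,\alpha)\asymp(\log N)^{-s-(\alpha-1)\min(s,1)}.$$

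We now turn to estimating $M$ when $W=f(K)$. Fix $\kappa\ge4$ and set $\tau=\kappa\sqrt n$.

**Algorithm 1 (USVT).** Let $\widetilde M$ be the sum of the spectral components of $A$ whose eigenvalues have modulus at least $\tau$. Clip its entries to $[0,1]$ and set the diagonal to zero.

**Algorithm 2 (Penalized fit).** For an increasing link $f$ with antiderivative $F$, let $\widehat\Theta$ minimize the convex function
$$\sum_{u\ne v}\{F(X_{uv})-A_{uv}X_{uv}\}+\tau\|X\|_*$$
over symmetric $X\in[-1,1]^{n\times n}$. Return $f(\widehat\Theta_{uv})$ off the diagonal and zero on it.

Write $R_n(\widehat M)=\sup_{K\in\mathcal K(\alpha)}n^{-2}\,\mathbb E\|\widehat M-M\|_F^2$.

**Theorem 4.** *Let $\alpha\ge1$ and let $f$ be a link with values in $(0,1)$.*

1. *If $f\in C^1$ and $f'>0$ on $[-1,1]$, then $\inf_{\widehat M}R_n(\widehat M)\asymp n^{-(2\alpha-1)/(2\alpha)}$. Algorithm 2 attains this rate.*
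2. *The risk of USVT satisfies*
$$R_n\ \begin{cases}\asymp n^{-(2\alpha-1)/(2\alpha-1+d)}&\text{for a polynomial of degree }d\ge1,\\ =n^{-o(1)}&\text{for every non-polynomial link},\\ =\exp(-\Theta(\sqrt{\log n}))&\text{for the logistic link}.\end{cases}$$

Part 1 uses standard methods and serves as the benchmark for part 2. Among the links it covers, USVT is rate optimal exactly when $f$ is affine.

## 4 Proofs

### 4.1 Proof of Upper Bounds

Dividing $K$ by a suitable rank-one weight turns it into a contractive multiplier of $S_p$. We then interpolate in the power of that weight.

**Lemma 1.** *Let $0<p\le1$ and $\Lambda=\|K\|_{S_p}\in(0,\infty)$. Then $K(x,y)=w(x)R(x,y)w(y)$, where $w\ge0$, $\|w\|_2^2=\Lambda$, and $\|RY\|_{S_p}\le\|Y\|_{S_p}$ for every kernel $Y$.*

**Lemma 2.** *Let $w>0$ be bounded above and away from zero. For a kernel $Y$, put $Y_z(x,y)=w(x)^zY(x,y)w(y)^z$. Let $z_0,z_1\in\mathbb R$, $p_0,p_1>0$ and $b\in[0,1]$. If $z=bz_0+(1-b)z_1$ and $1/q=b/p_0+(1-b)/p_1$, then*
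$$\|Y_z\|_{S_q}\le\|Y_{z_0}\|_{S_{p_0}}^{b}\|Y_{z_1}\|_{S_{p_1}}^{1-b}.$$

*Proof of the inequalities in Theorem 1.* We may assume $0<\Lambda<\infty$. Take $w,R$ from Lemma 1. Let $Y$ equal $K^d$ on $\{1/T\le w\le T\}^2$ and zero elsewhere.

The kernel $Y_{1-d}$ is a restriction of $R^{d-1}K$, so $\|Y_{1-d}\|_{S_p}\le\Lambda$. Also $|Y_1(x,y)|\le w(x)w(y)$, so $\|Y_1\|_{S_2}\le\Lambda$. Since
$$0=\tfrac1d(1-d)+\big(1-\tfrac1d\big)\cdot1,$$
Lemma 2 with $b=1/d$ gives $\|Y\|_{S_q}\le\Lambda$. As $T\to\infty$, $Y\to K^d$ in $L_2$. Each singular value converges, and Fatou's lemma gives (4).

If $K$ is positive semidefinite, then $\|\psi\|\le1$ by (3). The kernel $Y_1$ is a restriction of the Gram kernel of $w\psi^{\otimes d}$, so $\|Y_1\|_{S_1}\le\Lambda$. Use this endpoint in place of $S_2$. ∎

Let $P(t)=\sum_{j=0}^Da_jt^j$, with $N\ge2D$ and $\alpha\ge1$. Spend rank one on the constant term and rank $\lfloor(N-1)/D\rfloor\ge N/(2D)$ on each other term. By (1) and (4),
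$$\mathcal E_N(f,\alpha)\le\|f-P\|_\infty+\sum_{j=1}^D|a_j|\Big(\frac N{2D}\Big)^{-\theta/j}.\tag{5}$$
Taking $P=f$ proves the upper bounds in Theorem 2(1).

*Proof of Theorem 2(2).* A kernel has a rate above $1/2$ exactly when $E_N\lesssim N^{-\epsilon}$ for some $\epsilon>0$. By (1), it suffices to show that this property passes to the product of two kernels $X,Y$ bounded by one.

Let $X^{[N]}$ be the spectral truncation of $X$ at rank $N$. By (2), $|X^{[N]}(x,y)|\le(\sum_{i\le N}\varphi_i(y)^2)^{1/2}$. The right side exceeds $N$ on a set of $y$ of measure at most $1/N$. Set $X^{[N]}$ to zero there and call the result $X'$. Then $X'Y^{[N']}$ has rank at most $NN'$, and
$$\|XY-X'Y^{[N']}\|_2\le E_N(X)+N^{-1/2}+NE_{N'}(Y).$$
Take $N'=\lceil N^{2/\epsilon}\rceil$. ∎

*Upper bounds in Theorem 3(1) and (2).* Put $\ell=\log N$. For analytic $f$, fact (C2) and (5) give
$$\mathcal E_N\lesssim e^{-cD}+C^D(N/2D)^{-\theta/D}.$$
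Take $D=\lceil c'\sqrt\ell\,\rceil$ with $c'$ small.

The Taylor coefficients of the probit link satisfy $|a_j|\le C^jj^{-j/2}$. Use the Taylor polynomial of degree $D=\lceil\ell\rceil$ in (5). Its remainder is $O(1/N)$. The result then follows because, for every fixed real $C'$,
$$\min_{j\ge1}\Big\{\frac{\theta\ell}j+\frac j2\log j+C'j\Big\}=(1+o(1))\sqrt{\theta\ell\log\ell}.\tag{6}$$
To check (6), note that the first term is already too large when $j\le\sqrt\ell/\log\ell$. For larger $j$ we have $\log j\ge(\frac12-o(1))\log\ell$, and the arithmetic–geometric mean inequality gives the lower bound. Any $j\sim2\sqrt{\theta\ell/\log\ell}$ attains it. ∎

For Hölder links we approximate $f$ locally.

**Lemma 3.** *Let $\alpha\ge1$, $K\in\mathcal K(\alpha)$, and let $m$ be a large integer. There are $e^{O(m)}$ disjoint product sets $Q$ that cover $[0,1]^2$ up to measure $O(e^{-m})$, such that*
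$$|K-c_Q-\rho_QR_Q|\le e^{-m}\ \text{ on }Q,\qquad\sum_Q|Q|\rho_Q^2\lesssim m^{2-2\alpha}.$$
*Here $c_Q\in\mathbb R$, $\rho_Q>0$, and $R_Q(x,y)=\langle a_Q(x),b_Q(y)\rangle$ with $\|a_Q\|,\|b_Q\|\le1$.*

*Upper bound in Theorem 3(3).* Extend $f$ to $\mathbb R$ with bounded Hölder norm, and put $\bar s=\min(s,1)$. We use (C2) on each $Q$.

If $\rho_Q\le1$, approximate $z\mapsto f(c_Q+\rho_Qz)$ on $[-1,1]$ by a polynomial of degree $m$. The error is $O((\rho_Q/m)^s)$.

If $\rho_Q>1$, approximate $f$ on $[-2,2]$ by a polynomial of degree $D=\lfloor m/\log(e\rho_Q)\rfloor$, and evaluate it at $c_Q+\rho_QR_Q\in[-2,2]$. The error is $O((\log(e\rho_Q)/m)^s)$.

In both cases the error is $O(m^{-s}\rho_Q^{\bar s})$. The approximant is a polynomial in $R_Q$ whose coefficients have absolute sum $e^{O(m)}$. In the second case this uses $|c_Q|\le2+\rho_Q$ and $(C\rho_Q)^D=e^{O(m)}$.

Each $\mathbf 1_QR_Q^j$ is an inner product of vectors of norm at most one, so its trace norm is at most one. The approximants therefore add up to a function $G$ with $\|G\|_{S_1}\le e^{C_1m}$. By Jensen's inequality,
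$$\|f(K)-G\|_2\lesssim m^{-s}\Big(\sum_Q|Q|\rho_Q^2\Big)^{\bar s/2}+e^{-cm}\lesssim m^{-s-(\alpha-1)\bar s}.$$
Take $m=\lfloor\log N/(4C_1)\rfloor$. Then $E_N(G)\le N^{-1/4}$ by (1). ∎

### 4.2 Proof of Lower Bounds

Let $k=2^j$. On $\Omega=\{\pm1\}\times\mathbb F_2^j$ with the uniform measure, define
$$h((\sigma,a),(\sigma',a'))=\sigma\sigma'(-1)^{a\cdot a'}.$$
For $\mu\in(0,1]$, divide $[0,\mu]$ into equal intervals indexed by $\Omega^d$. Let $h_i$ be $h$ applied to the $i$th coordinates. Given $t_0$ and $\eta>0$ with $|t_0|+d\eta\le1$, set
$$K=t_0+\eta(h_1+\dots+h_d)\ \text{ on }[0,\mu]^2,\qquad K=0\ \text{ elsewhere}.\tag{7}$$
The link enters through the number
$$g=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,f\Big(t_0+\eta\sum_i\epsilon_i\Big).$$
This is $2^{-d}$ times a $d$th finite difference of $f$. By (C3), it is nonzero for some admissible $(t_0,\eta)$ unless $f$ is a polynomial of degree less than $d$.

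**Lemma 4.** *Apart from zeros, the eigenvalues of (7) are $\mu t_0$ and $dk$ numbers of modulus $\mu\eta k^{-1/2}$. In particular, $K\in\mathcal K(\alpha)$ if $\mu\le(2d)^{-\alpha}k^{-\theta}$. For every real function $f$,*
$$|\omega_{k^d}(f(K))|\ge\mu|g|k^{-d/2}.$$

Given $N$, let $k$ be the least power of two with $k^d\ge2N$, and take $\mu=(2d)^{-\alpha}k^{-\theta}$. Then $E_N(f(K))\ge\mu|g|/\sqrt2$. Since $k\le4N^{1/d}$,
$$\mathcal E_N(f,\alpha)\ge c_\alpha\,d^{-\alpha}|g|\,N^{-\theta/d}\qquad\text{for all }d,N\ge1.\tag{8}$$
Together with Lemma 4, this proves the lower bounds in Theorem 2(1).

*Sharpness in Theorem 1.* Take $f(t)=t^d$, $t_0=0$, $\eta=1/d$ and $\mu=1$. As $k\to\infty$,
$$\|K\|_{S_p}\asymp k^{1/p-1/2},\qquad\|K^d\|_{S_q}\gtrsim k^{d(1/q-1/2)}.$$
So $q$ cannot be lowered.

For the positive semidefinite case, replace $h$ by $\sigma\sigma'\mathbf 1(a=a')$, which has $k$ eigenvalues $1/k$. The Schur product theorem gives $K^d\succeq d!\,d^{-d}h_1\cdots h_d$. Hence $\|K\|_{S_p}\asymp k^{1/p-1}$ and $\|K^d\|_{S_q}\gtrsim k^{d(1/q-1)}$.

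Now let $1<p<2$ and $\alpha=1/p$. Suppose that (4) holds up to a constant for every degree. As in (5), the Chebyshev polynomial $T_d$ then satisfies
$$E_N(T_d(K))\le C_dN^{-\theta/d}\qquad\text{for all }K\in\mathcal K(\alpha).\tag{9}$$
Let $\phi=\pi/(4d)$ and $Z(x,y)=\cos(\phi\langle x,y\rangle)$ on $\{\pm1\}^m$. Expanding $\prod_l(\cos\phi+ix_ly_l\sin\phi)$ shows that the eigenvalues of $Z$ are
$$\operatorname{Re}(i^{|S|})\sin^{|S|}\phi\,\cos^{m-|S|}\phi,\qquad S\subseteq[m].$$
Thus $\|Z\|_{S_p}^p\le e^{m\phi^p}$. Place $Z$ on $[0,\mu]^2$ with $\mu=e^{-\alpha m\phi^p}$. This gives a kernel $K\in\mathcal K(\alpha)$.

The kernel $T_d(Z)=\cos(\frac\pi4\langle x,y\rangle)$ has $2^{m-1}$ eigenvalues of modulus $2^{-m/2}$. Hence $E_N(T_d(K))\ge\mu/2$ for $N=2^{m-2}$. Letting $m\to\infty$ in (9) gives
$$\alpha\Big(\frac\pi{4d}\Big)^p\ge\frac{\theta\log2}d.$$
This is false for large $d$, because $p>1$. ∎

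*Proof of Theorem 2(3).* For each $d\ge1$, choose $(t_0,\eta)$ for which $g=g_d\ne0$. Choose a power of two $k_d\ge\max(2^d,1/|g_d|)$ and put $\mu_d=k_d^{-\sqrt d}$. Since $\sum_d\mu_d\le1$, the kernels (7) fit on disjoint diagonal blocks. Let $K$ be their sum. For every $p>0$,
$$\|K\|_{S_p}^p\le\sum_d2d\,k_d^{1-p\sqrt d}<\infty,$$
so $K$ has every decay rate. Restricting $f(K)$ to the $d$th block gives
$$|\omega_N(f(K))|\ge N^{-1/2-1/\sqrt d-1/d}\qquad\text{at }N=k_d^d.$$
This excludes every rate above $1/2$. ∎

*Lower bounds in Theorem 3.* The logistic and probit links are distribution functions, with characteristic functions $\chi(\zeta)=\pi\zeta/\sinh(\pi\zeta)$ and $\chi(\zeta)=e^{-\zeta^2/2}$. Fourier inversion gives
$$f(t)=\frac12+\frac1\pi\int_0^\infty\sin(t\zeta)\,\frac{\chi(\zeta)}\zeta\,d\zeta.$$
Take $t_0=0$, $\eta=1/d$, and $d$ large and odd. Then
$$|g|=\frac1\pi\left|\int_0^\infty\sin^d(\zeta/d)\,\frac{\chi(\zeta)}\zeta\,d\zeta\right|,$$
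and the integrand is nonnegative for $\zeta\le\pi d$.

For the logistic link, the interval $[d/3,d/3+1]$ contributes at least $ce^{-2.25d}$. The range $\zeta>\pi d$ contributes $O(e^{-\pi^2d})$. Therefore
$$|g|\ge e^{-3d}.\tag{10}$$
Apply (8) with $d\sim\sqrt{\log N}$.

For the probit link, the interval $[\sqrt d,\sqrt d+1]$ contributes at least $c^dd^{-d/2}$. The range $\zeta>\pi d$ contributes $O(e^{-d^2})$. Apply (8) with $d\sim2\sqrt{\theta\ell/\log\ell}$, as in (6).

For the Hölder class, take $k=2$, $t_0=0$, $d=\lceil\log_2(2N)\rceil$ and
$$f(t)=\frac12+c\,\eta^s\cos\frac{\pi(t+d\eta)}{2\eta}.$$
For small $c$ we have $f\in\mathcal H(s)$ and $|g|=c\eta^s$. By the eigenvalue count in Lemma 4, $K\in\mathcal K(\alpha)$ whenever $\mu\eta=(2d)^{-\alpha}$. The same lemma gives $E_N(f(K))\gtrsim\mu\eta^s$. Choose $\mu=1$ if $s\le1$, which gives $d^{-\alpha s}$. Choose $\eta=1/(2d)$ if $s>1$, which gives $d^{1-\alpha-s}$. ∎

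## 5 Discussion

Spectral decay is invariant under measure-preserving changes of a graphon's domain, but its rate is not invariant under any non-affine change of the range. A decay assumption is therefore also a choice of scale. USVT is suited to decay on the probability scale, and decay on the logit scale gives it no polynomial guarantee.

The examples for polynomial links have eigenfunctions concentrated on small sets. Some such feature is necessary. If all eigenfunctions are bounded by $B$, expanding the power gives $\|K^d\|_{S_p}\le(B^2\|K\|_{S_p})^d$ for $p\le1$, with no loss in the exponent.

We have not determined the constant in the logistic exponent. We have also not determined the sharp rate for polynomial links when $1/2<\alpha<1$. In that range some decay survives, and the Chebyshev example shows that the excess over $1/2$ can be $O(d^{-1/\alpha})$.

## Appendix A. Proof of Main Lemmas

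### A.1 Upper Bound Lemmas

*Proof of Lemma 1.* Define
$$w^2=\Lambda^{1-p}\sum_i|\omega_i|^p\varphi_i^2,\qquad e_i=\Lambda^{(1-p)/2}|\omega_i|^{p/2}\varphi_i/w,$$
with $e_i=0$ where $w=0$. Then $\|w\|_2^2=\Lambda$ and $\sum_ie_i^2\le1$. The factorization holds with
$$R(x,y)=\sum_i\beta_ie_i(x)e_i(y),\qquad\beta_i=\operatorname{sgn}(\omega_i)\,(|\omega_i|/\Lambda)^{1-p}.$$
Note that $|R|\le1$ and $\|\beta\|_{p/(1-p)}=1$, where the exponent is $\infty$ for $p=1$.

For a unit vector $a\in L_2$, let $V_a:\ell_2\to L_2$ send the $i$th basis vector to $ae_i$. Then $\|V_a\|_{S_2}\le1$. For unit vectors $a,b$, the function $a(x)R(x,y)b(y)$ represents the operator $V_a\operatorname{diag}(\beta)V_b^*$. Since $\frac12+\frac{1-p}p+\frac12=\frac1p$, its $S_p$ quasi-norm is at most one by (C1).

Apply this to each term of a singular value decomposition $Y=\sum_js_j\,a_j\otimes b_j$. The $p$-triangle inequality gives $\|RY\|_{S_p}^p\le\sum_js_j^p$. ∎

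*Proof of Lemma 2.* The map $z\mapsto Y_z$ is entire and bounded on vertical strips. Multiplication by $w^{it}$ is unitary, so the singular values $s_i(Y_z)$ depend only on $\operatorname{Re}z$. Apply the three-lines theorem to the $j$th exterior power of $Y_z$. This gives, for every $j$,
$$\prod_{i\le j}s_i(Y_z)\le\prod_{i\le j}s_i(Y_{z_0})^bs_i(Y_{z_1})^{1-b}.$$
By (C1), $\sum_is_i(Y_z)^q\le\sum_is_i(Y_{z_0})^{bq}s_i(Y_{z_1})^{(1-b)q}$. Hölder's inequality finishes the proof. ∎

*Proof of Lemma 3.* Let $\mathcal B\subset\mathbb R^m$ be the ellipsoid with semi-axes $i^{-\alpha/2}$, $i\le m$. It contains a ball of radius $m^{-\alpha/2}$. Comparing volumes, it has an $m^{-\alpha/2}$-net of size at most $3^m(m^m/m!)^{\alpha/2}=e^{O(m)}$.

Put $r(x)=\lceil(1+\sum_{i\le m}\varphi_i(x)^2)^{1/2}\rceil$, so that $\int r^2\lesssim m$. The first $m$ coordinates of $\psi(x)$ lie in $r(x)\mathcal B$. Hence $\psi=z+\delta$, where $z(x)$ is $r(x)$ times a net point and
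$$\int\|\delta\|^2\le m^{-\alpha}\int r^2+\sum_{i>m}|\omega_i|\lesssim m^{1-\alpha}.$$

Let $b(x)$ be the least positive multiple of $e^{-m}$ that is at least $\|\delta(x)\|$. Discard the points with $r(x)+b(x)>e^m$. They have measure $O(me^{-2m})$. Partition the remaining points by the value of $(z,b)$, which gives $e^{O(m)}$ cells. By (3), on a product of two cells,
$$K(x,y)=\langle\delta(x),J\delta(y)\rangle+v(x)+v'(y),\qquad|v|,|v'|\le2e^{2m}.$$
Subdivide this product into $e^{O(m)}$ product sets on which $v$ and $v'$ each vary by at most $e^{-m}/2$. On each one, let $c_Q$ be a value of $v+v'$, and take
$$\rho_Q=b(x)b(y),\qquad R_Q=\langle\delta(x),J\delta(y)\rangle/\rho_Q.$$
Finally, $\sum_Q|Q|\rho_Q^2\le(\int b^2)^2\lesssim m^{2-2\alpha}$. ∎

### A.2 Lower Bound Lemma

*Proof of Lemma 4.* The matrix $((-1)^{a\cdot a'})$ is Hadamard. So $h$ has $k$ nonzero eigenvalues, all of modulus $k^{-1/2}$, with eigenfunctions odd in $\sigma$.

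For $S\subseteq[d]$, the kernel $h_S=\prod_{i\in S}h_i$ on $\Omega^d$ therefore has $k^{|S|}$ nonzero eigenvalues, of modulus $k^{-|S|/2}$. Its range consists of functions odd in $\sigma_i$ for $i\in S$ and even in the other signs. Thus the ranges for different $S$ are orthogonal. Placing a kernel on $[0,\mu]^2$ multiplies its eigenvalues by $\mu$.

This gives the spectrum of $K$. With $p=1/\alpha$,
$$\|K\|_{S_p}^p\le\mu^p(1+dk^{1-p/2})\le2d(\mu k^\theta)^p.$$
Since each $h_i$ takes the values $\pm1$, there is a multilinear expansion
$$f(K)=g\,h_{[d]}+\sum_{S\ne[d]}g_Sh_S\qquad\text{on }[0,\mu]^2.\tag{11}$$
This block has $k^d$ eigenvalues of modulus $\mu|g|k^{-d/2}$. Restriction to a block cannot increase singular values. ∎

## Appendix B. Proof of Theorem 4

By (C4), the event $\|A-M\|_{op}\le2\sqrt n\le\tau/2$ has probability $1-O(n^{-2})$. The normalized losses of both algorithms are at most one, so we analyze them on this event.

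**Upper bound for USVT.** We follow Xu (2018). Let $\lambda_i$ be the eigenvalues of $M$, ordered by modulus. Let $r$ count those of modulus at least $\tau/2$, and let $M_r$ be the corresponding truncation. By Weyl's inequality, $\widetilde M$ has rank at most $r$. Also $\|\widetilde M-M_r\|_{op}\le2\tau$. Therefore, for every $N\ge1$,
$$\|\widehat M-M\|_F^2\lesssim\sum_i\min(\lambda_i^2,\tau^2)\le N\tau^2+\sum_{i>N}\lambda_i^2.$$

Compare $M$ with the rank-$N$ truncation of $W$, evaluated at the sample points. Each off-diagonal error has mean square $E_N(W)^2$. By (2) and Cauchy–Schwarz, each diagonal error has mean square at most $N$. Thus
$$R_n\lesssim N/n+\mathcal E_N(f,\alpha)^2.$$
For a polynomial link, take $N\asymp n^{d/(d+2\theta)}$. For the logistic link, take $N\asymp\sqrt n$.

**Lower bound for USVT.** Choose $\delta>0$ with $\delta\le f\le1-\delta$. Use (7) with $g\ne0$, and put $\gamma=\min(|g|,\delta)$. Let $k$ be the largest power of two with $k^{d+2\theta}\le n(2d)^{-2\alpha}$, and set $\mu=\frac12(k^d/n)^{1/2}$. Then
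$$c^dn^{-\theta/(d+2\theta)}\le\mu\le(2d)^{-\alpha}k^{-\theta},$$
so $K\in\mathcal K(\alpha)$. We claim that, for a large constant $C$ and large $n$,
$$k\ge\max(\log^3n,\ C2^d\gamma^{-2})\quad\Longrightarrow\quad R_n\gtrsim\gamma^2\mu^2.\tag{12}$$

Let $V=\{u:\xi_u\le\mu\}$. Sort $V$ into $k^d$ classes by the label in $\Omega^d$, ignoring signs. Each class has expected size
$$n\mu/k^d=1/(4\mu)\ge\tfrac14\log^{3/2}n.$$
By Chernoff's bound, with probability $1-o(1)$ every class size is within a factor of two of its mean. Then $|V|\ge n\mu/2$.

Let $\Gamma$ be the sampled matrix of $h_{[d]}$ on $V\times V$, extended by zero. It arises from a Hadamard matrix of order $k^d$ by repeating rows and columns and changing their signs. So $\|\Gamma\|_{op}\le k^{d/2}\cdot2n\mu/k^d=\sqrt n$.

By (11), the matrix $(W(\xi_u,\xi_v))$, diagonal included, equals $L+g\Gamma$ with $\operatorname{rank}L\le r:=2^dk^{d-1}$. We have $\|A-L\|_{op}\le3\sqrt n+1<\tau$. Hence $\widetilde M$ has rank at most $r$, and $\|\widetilde M-L\|_{op}\le2\tau$. It follows that
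$$\|\widetilde M-L\|_F^2\le8r\tau^2=32\kappa^2(2^d/k)\,n^2\mu^2\le(\gamma n\mu/8)^2.$$

For distinct $u,v\in V$ we have $|L_{uv}-M_{uv}|=|g|$. After $L_{uv}$ is clipped to $[0,1]$, the difference is still at least $\gamma$. Clipping is a contraction, so
$$\|\widehat M-M\|_F\ge\gamma\sqrt{|V|(|V|-1)}-\|\widetilde M-L\|_F\ge\gamma n\mu/8.$$
This proves (12).

For fixed $d$, the hypothesis of (12) holds for large $n$, and we obtain $R_n\gtrsim n^{-2\theta/(d+2\theta)}$. For a non-polynomial link, every $d$ is available. For the logistic link, take $d\sim\frac14\sqrt{\log n}$ odd. Then $\log k\sim16d$, so (10) verifies the hypothesis, and $\gamma^2\mu^2\ge\exp(-C\sqrt{\log n})$.

**Upper bound for Algorithm 2.** We use the decomposition argument of Negahban and Wainwright (2011). Let $\Theta_{uv}=\langle\psi(\xi_u),J\psi(\xi_v)\rangle$, which is feasible by (3). Split the eigenvalue expansion after $N$ terms to write $\Theta=\Theta_1+\Theta_2$. Then $\operatorname{rank}\Theta_1\le N$ and $\mathbb E\|\Theta_2\|_*\le nN^{1-\alpha}$.

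Let $\Delta=\widehat\Theta-\Theta$. Let $\Delta''$ be its compression to the orthogonal complement of the range of $\Theta_1$, and put $\Delta'=\Delta-\Delta''$. Then $\operatorname{rank}\Delta'\le2N$ and $\|\Theta_1+\Delta''\|_*=\|\Theta_1\|_*+\|\Delta''\|_*$. Optimality of $\widehat\Theta$ and strong convexity of $F$ give
$$\begin{aligned}c(\|\Delta\|_F^2-4n)&\le\tfrac\tau2\|\Delta\|_*+\tau(\|\Theta\|_*-\|\Theta+\Delta\|_*)\\&\le\tfrac32\tau\|\Delta'\|_*+2\tau\|\Theta_2\|_*\\&\le\tfrac32\tau\sqrt{2N}\,\|\Delta\|_F+2\tau\|\Theta_2\|_*.\end{aligned}$$
Since $f$ is Lipschitz, $R_n\lesssim N/n+N^{1-\alpha}/\sqrt n$. Take $N\asymp n^{1/(2\alpha)}$.

**Minimax lower bound.** Let $k=\lfloor n^{1/(2\alpha)}\rfloor$ and $a=c_0/\sqrt n$, with $c_0$ small. Let $K=a\sum_{i\le k}r_i\otimes r_i$, where the $r_i$ are Rademacher functions. Then $K\in\mathcal K(\alpha)$, and $\Theta_{uv}=a\langle s_u,s_v\rangle$ for independent uniform vectors $s_u\in\{\pm1\}^k$. As $f^{-1}$ is Lipschitz, it suffices to bound the error of estimating $\Theta$ off the diagonal.

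Fix $u$ and condition on the matrix $S$ with rows $s_v$, $v\ne u$. Only the edges at $u$ carry information about $s_u$. Comparing each with Bernoulli$(f(0))$ bounds the mutual information by $Cna^2k=Cc_0^2k$.

The coordinates of $s_u$ are independent, so their individual mutual informations sum to at most this amount. By Pinsker's inequality, the posterior mean $\bar s$ satisfies $\mathbb E[\|\bar s\|^2\mid S]\le2Cc_0^2k$. The Bayes risk for row $u$ is therefore
$$a^2\big((n-1)k-\mathbb E\|S\bar s\|^2\big)\ge a^2k\big(n-1-2Cc_0^2\,\mathbb E\|S\|_{op}^2\big)\gtrsim a^2kn,$$
by (C4) and the choice of $c_0$. Summing over $u$ gives $R_n\gtrsim k/n$ for every estimator. ∎

## Appendix C. Auxiliary Results

**(C1) Singular values** (Bhatia, 1997; McCarthy, 1967). If $1/p=1/p_1+1/p_2$ with $p_1,p_2\in(0,\infty]$, the composition of two operators satisfies $\|T_1T_2\|_{S_p}\le\|T_1\|_{S_{p_1}}\|T_2\|_{S_{p_2}}$. For $p\le1$, the map $T\mapsto\|T\|_{S_p}^p$ is subadditive. If nonnegative nonincreasing sequences satisfy $\prod_{i\le j}x_i\le\prod_{i\le j}y_i$ for all $j$, then $\sum x_i^q\le\sum y_i^q$ for all $q>0$.

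**(C2) Polynomial approximation on $[-1,1]$** (DeVore and Lorentz, 1993). A function analytic near the interval has degree-$D$ approximants with uniform error $O(e^{-cD})$.

Write $s=r+\sigma$ with $r$ an integer and $0<\sigma\le1$. The $s$-Hölder norm of $f$ is the maximum of $\|f^{(j)}\|_\infty$ for $j\le r$ and the $\sigma$-Hölder seminorm $H$ of $f^{(r)}$. For $D>r$ there is a degree-$D$ approximant with error at most $C_sHD^{-s}$.

The coefficients of a polynomial $P$ of degree $D$ have absolute sum at most $C^D\|P\|_\infty$.

**(C3) Finite differences** (Fréchet's theorem). A continuous function on an interval whose $d$th differences all vanish is a polynomial of degree less than $d$.

**(C4) Random matrices** (Bandeira and van Handel, 2016). Uniformly in $M$, $\mathbb P(\|A-M\|_{op}>2\sqrt n\mid M)=O(n^{-2})$. A matrix $S$ of independent uniform signs with at most $n$ rows and $n$ columns satisfies $\mathbb E\|S\|_{op}^2\le Cn$.
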